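# A global folk theorem for indirect reciprocity with a trusted observer

Claude

*Autonomous unpublished manuscript*

## Abstract

Reputation can maintain many patterns of behavior once they are common. Much less is known about which patterns it can bring about when its followers are rare. The Staying norm provides one example: without assessment errors, it establishes cooperation in the giving game from any positive frequency of discriminators. Here, we determine how far this phenomenon extends. We consider arbitrary finite games in infinite well-mixed populations, with replicator dynamics and stationary reputations. One observer sees population frequencies and informative noisy signals of actions, which are hidden from the actors. The observer can only give private, non-binding advice. We prove that every strictly individually rational outcome can be established to any accuracy, from any positive frequency of followers, unless the game has a "stronghold," a profile that no coalition can improve on in a weighted sense. The result holds against all finite-memory rivals that have no independent means of recognizing co-players. The condition is exact for almost all games, in which no norm can dislodge a stronghold. At small positive mutation rates, norms with finitely many records, updated within each interaction, achieve the same outcomes approximately on long-run average.

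# Introduction

A social order has to get started before it can be maintained. The theory of indirect reciprocity[1] explains maintenance well. The leading eight norms resist rare mutants in the giving game[2], and recent studies have found stable norms under noise[3], in other two-player dilemmas[4], and in groups[5]. The folk theorems of community enforcement show that labels attached to patient individuals can sustain essentially any individually rational outcome as an equilibrium[6-8]. These results concern a population that already follows the norm.

What can reputation achieve when almost nobody follows it? Sasaki, Okada, and Nakai[9] studied this question in the giving game with benefit $b$ and cost $c$. They showed that second-order norms need a frequency of discriminators of at least $c/b$ to invade defectors. Building on Nakai and Muto[10], they analyzed the Staying norm, which leaves a donor's image unchanged when the recipient is bad. Its threshold is

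$$z_R=\frac{e_2c}{(1-e_1)(1-2e_2)(b-c)}, \tag{1}$$

where $e_1$ and $e_2$ are the rates of implementation and assessment error. When $e_2=0$, discriminators displace cooperators and defectors from every interior state.

This last observation is stronger in kind than a folk theorem, because the norm determines where evolution goes. It concerns one game and three strategies, however, and it fails once assessment errors occur. It also relies on two conveniences of the giving game. Refusing to help is always the best immediate choice, and it is also the punishment. In other games, punishment is costly, and those who ignore the norm may settle into conventions of their own or cycle indefinitely.

We therefore ask which outcomes of which games can be established by reputation. The closest general idea is Robson's secret handshake[11], by which mutants copy the residents except when they meet each other. This idea has been used to test the stability of equilibria when types are observable[12,13]. In our setting, types must be inferred from noisy conduct, rivals can pose as followers, and the entire evolutionary trajectory must be controlled.

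We construct a family of norms that does so, which we call Steering. It uses an observer who gives confidential advice, and it keeps the central feature of Staying: when good players are rare, a good image is hard to acquire. For almost all games, we also identify the only obstacle to its success.

# Results

We consider a game with roles $i\in N=\{1,\dots,n\}$, $n\ge2$, finite action sets $A_i$, and payoffs $u_i$, scaled to lie in $[0,1]$. The roles are partitioned among one or more infinite populations. A member of population $p$ takes each of its $n_p$ roles with equal probability. The usual giving game has one population and two roles, donor and recipient.

An observer keeps a record of each individual and privately suggests an action to each participant in a game. The observer cannot make payments, enforce actions, or influence who meets whom. Followers, with frequency $z_p$ in population $p$, always take the advice. They compete with any finite set of rival strategies, which may randomize and have any finite memory.

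We assume throughout that the observer's noisy signals statistically identify actions, that players do not see their own signals, and that co-players are anonymous. As in ref. 9, we evaluate the replicator dynamics at stationary states of the image system (see Methods).

An *outcome* is a distribution $\mu$ on action profiles. Let $\mu_t$ be the outcome at time $t$, and let $\|\cdot\|$ denote total variation distance. A norm *establishes $\mu$ within $\eta$* if

$$\int_0^\infty \max\{\|\mu_t-\mu\|-\eta,\;0\}\,dt<\infty \tag{2}$$

for every set of rivals and every trajectory with $z_p(0)>0$ for all $p$. The norm must not depend on the rivals or on the initial state.

Let $m_i$ be the lowest payoff to which the other roles, acting jointly, can hold role $i$. We call $\mu$ *strictly individually rational* if

$$\sum_{i\in p}u_i(\mu)>\sum_{i\in p}m_i\quad\text{for every }p. \tag{3}$$

The weak form of this inequality is necessary for $\mu$ to be established within every $\eta>0$ (see Methods).

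We next describe the obstacle. Let $\sigma$ be a profile of independent mixed actions. When a set $J$ of roles switches to actions $a_J$, role $i$ gains

$$\gamma_i(a_J)=u_i(a_J,\sigma_{-J})-u_i(\sigma).$$

We call $\sigma$ a *stronghold* if there are weights $\lambda_i\ge0$, not all zero and equal within each population, such that

$$\sum_{i\in J}\lambda_i\gamma_i(a_J)\le0\quad\text{for all }J\text{ and }a_J, \tag{4}$$

and the set $F$ of roles with zero weight cannot affect the other roles:

$$\gamma_k(a_F)=0\quad\text{for all }k\notin F\text{ and }a_F. \tag{5}$$

A stronghold is *strict* if it is a pure profile $a^*$ and there are positive weights for which (4) is strict whenever $a_J\ne a_J^*$. With one population, a stronghold is simply a profile at which no coalition can raise its total payoff. The notion is a weighted relative of Aumann's strong equilibrium[14]. A strict stronghold with equal weights is the strict union Nash equilibrium of Tu and Juang[13].

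**Theorem 1.** *Suppose that the game has no stronghold and that $\mu$ is strictly individually rational. For every $\eta>0$, there is a norm that establishes $\mu$ within $\eta$. If actions are observed without error, a norm whose only individual record is a binary image establishes $\mu$ with $\eta=0$. Under these norms, $\prod_p z_p^{n_p}$ never decreases.*

The hypothesis holds whenever each Nash equilibrium can be strictly improved on for every population (see Methods). With one population, it suffices that no Nash equilibrium maximizes the total payoff.

In particular, consider the giving game with any $b>c$, $e_1<1$, and $e_2<1/2$. Theorem 1 establishes almost universal intended cooperation with no invasion threshold, in contrast to equation (1). The theorem also covers public goods games of every size (Table 1).

**Theorem 2.** *Let $a^*$ be a strict stronghold. There is $\bar y>0$ with the following property. If players who use $a^*$ unconditionally initially make up at least $1-\bar y$ of every population, then under any norm, and whatever the remaining strategies are,*

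$$\int_0^\infty\big(1-\mu_t(a^*)\big)\,dt<\infty .$$

These two cases exhaust almost all games.

**Theorem 3.** *Fix the action sets and the populations. For Lebesgue-almost every payoff table, every stronghold is strict. Consequently, in almost every game, either there is no stronghold and all strictly individually rational outcomes can be established within every $\eta>0$, or there is a stronghold and no outcome other than it can be.*

Steering uses population frequencies, and under noise its records grow longer as good players become rare. Both features can be removed if mutation keeps introducing followers. We call a norm *finite and local* if it has finitely many possible records, and if its advice and updates use only the records and signals in the current game, together with chance. Let mutation occur at rate $\nu$ and produce a follower with probability at least $\zeta$.

**Theorem 4.** *Fix $\eta>0$ and $0<\zeta\le1$. In each case below, for every sufficiently small $\nu>0$, there is a finite and local norm, depending on $\nu$, for which the conclusion holds against all rivals and from every initial state, including states without followers.*

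*(a) Under the hypotheses of Theorem 1, the upper limit of the time average of $\|\mu_t-\mu\|$ is at most $\eta$.*

*(b) In any game with one population, with or without a stronghold, the lower limit of the time average of the mean payoff is within $\eta$ of its largest feasible value.*

Theorems 1 and 2 are proved in Methods, and Theorems 3 and 4 in Texts S1 and S2.

# Discussion

In games without a stronghold, establishing an outcome requires no more of that outcome than maintaining it does. Individual rationality is enough. The reason is that a norm need not prescribe its final outcome while it is spreading. By default, Steering tells good players to behave as bad players currently do, so that a good image carries no disadvantage. It departs from this default through joint moves and sanctions that make a good image valuable. Once nearly everyone is good, the threat of punishment suffices, and the norm switches to its target.

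Each ingredient has a precedent. Copying outsiders is the secret handshake[11]. Punishment directed by labels is due to Kandori[6] and Okuno-Fujiwara and Postlewaite[7]. Long reviews with withheld signals come from Radner[15] and Abreu, Milgrom, and Pearce[16]. Theorem 2 is a weighted, dynamic counterpart of a stability result of Tu and Juang[13]. To our knowledge, the global conclusion of Theorem 1 and its generic converse are new. Unlike evolutionary implementation by prices[17], Steering leaves payoffs untouched. Unlike the mediators of ref. 18, its observer cannot act on anyone's behalf.

The proof also shows what conditional assessment contributes. Under Staying, a bad player has a chance to become good only on meeting a good recipient. This keeps impostors from swamping a small group of discriminators. Steering likewise makes pardon rare when good players are rare, and it preserves images throughout each review. Unlike Staying, it does judge how the good treat the bad, since that treatment can be costly in a general game.

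This power is not necessarily benign. Theorem 1 applies to wasteful and unequal outcomes as well as to efficient ones. Social structure also matters. In the snowdrift game of Table 1, mutual cooperation can be established if everyone takes both roles. If the roles belong to separate populations, exploitation of either one by the other is a strict stronghold.

The results have clear limits. They require a trusted observer and confidential advice, and they do not cover private opinions or competing reputation systems. We assume that images reach a stationary state and do not prove that they do. The separation of time scales is demanding, because images under noise change very slowly. How much of the result survives with public images or short lifetimes remains open.

# Methods

**Observation, information, and errors.** In each round, every individual plays one game with independently drawn co-players. An action means an intended action, and $u_i$ is the payoff averaged over implementation errors. When role $i$ chooses $a$, the observer receives a signal from a finite set with law $Q_i(\cdot\mid a)$, independently of everything else.

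We assume that the vectors $Q_i(\cdot\mid a)$, $a\in A_i$, are linearly independent. In the giving game, with $e_2$ the probability of misperceiving the donor's act, this means $(1-e_1)(1-2e_2)\neq0$. Stored records are not corrupted, as with the Preserve option of ref. 9.

Each record includes an image, good or bad. Before acting, a player learns only her own role, image, and advice. Afterwards she may learn her co-players' images and actions. She does not learn her own signals or whether her act misfired, except through later changes in her image. A strategy is any stochastic finite automaton that uses this information. Followers are denoted by Z.

The observer also uses two tallies from the previous round. The first is the fraction $g_p$ of good players in each population. The second is the distribution $\sigma_i$ of actions among bad players in each role, which linear independence allows the observer to recover from signals. If role $i$ has no bad players, $\sigma_i$ keeps its previous value. We write $g_i=g_p$ for $i\in p$, $g_J=\prod_{i\in J}g_i$, and $g_*=\min_p g_p$.

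**Evolutionary dynamics.** For given strategy frequencies $x_S$, a stationary state consists of tallies and, for each strategy, a distribution of records and memories, all reproduced from round to round. It determines the payoff $P_S$ of each strategy and the mean payoff $\bar P_p$ of each population. Frequencies obey

$$\dot x_S=x_S(P_S-\bar P_p). \tag{6}$$

There may be several stationary states. A trajectory is any absolutely continuous solution of (6) whose payoffs and outcome at each time come from a stationary state, or from an average of such states, chosen measurably. The bounds that we integrate below hold in every stationary state and survive averaging.

**Value of a good image.** A *plan* $\rho$ specifies, for each set $K\subseteq N$, a distribution $\rho_K$ of joint actions for $K$. It is used when exactly the roles in $K$ are filled by good players. In the *ideal game*, these players obey the plan and the bad players independently use $\sigma$. The value of a good image in role $i$ is then

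$$\Delta_i=E\big[u_i(\rho_{K\cup\{i\}},\sigma_{-(K\cup\{i\})})-u_i(\rho_K,\sigma_{-K})\big], \tag{7}$$

where $K\subseteq N\setminus\{i\}$ contains each $j\neq i$ independently with probability $g_j$. Put $\Delta_p=n_p^{-1}\sum_{i\in p}\Delta_i$. These quantities are affine in $\rho$ and continuous in $(\rho,g,\sigma)$.

We use three elementary plans.

- *Imitation.* Each good player independently uses $\sigma_i$. Then $\Delta_i=0$ for all $i$.
- *Joint move $(J,a_J)$.* If all roles in $J$ are good, they play $a_J$. All other play is imitation. Then $\Delta_i=g_{J\setminus\{i\}}\gamma_i(a_J)$ for $i\in J$, and $\Delta_i=0$ otherwise.
- *Sanction $(F,a_F,k)$, with $k\notin F$.* If all roles in $F$ are good and $k$ is bad, $F$ plays $a_F$. All other play is imitation. Then $\Delta_k=-g_F\gamma_k(a_F)$, and $\Delta_i=0$ for $i\notin F\cup\{k\}$.

The zeros arise because a bystander's image has no effect on the distribution of play.

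**Lemma 1.** *Under the hypotheses of Theorem 1, there are $\beta\in(0,1/2)$ and a plan $\rho(g,\sigma)$, continuous on the set where $g_*>0$, such that $\Delta_p>0$ for all $p$, and $\rho_N=\mu$ whenever $g_*\ge1-\beta$.*

*Proof.* Fix $(g,\sigma)$ and suppose that no plan makes every $\Delta_p$ positive. By the minimax theorem, there are $\omega_p\ge0$, summing to one, with $\sum_p\omega_p\Delta_p\le0$ for every plan. Put $\lambda_i=\omega_p/(n_pg_p)$ for $i\in p$. Then every plan satisfies

$$\sum_i\lambda_ig_i\Delta_i\le0 .$$

For a joint move, the left side is $g_J\sum_{i\in J}\lambda_i\gamma_i(a_J)$, so (4) holds. Let $F$ be the set of roles with zero weight, and let $k\notin F$. For a sanction, the left side is $-\lambda_kg_kg_F\gamma_k(a_F)$, so $\gamma_k(a_F)\ge0$. Averaging (4) for $J=F\cup\{k\}$ over $a_k\sim\sigma_k$ gives $\gamma_k(a_F)\le0$. Hence (5) holds and $\sigma$ is a stronghold, a contradiction.

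Thus each $(g,\sigma)$ admits a plan with all $\Delta_p>0$. By continuity, the same plan works in a neighborhood.

Next, let $\rho^\mu$ prescribe $\mu$ when all players are good, and hold role $i$ to $m_i$ when only $i$ is bad. Its other entries are arbitrary. When $g_*=1$, it gives $\Delta_i\ge u_i(\mu)-m_i$, so all $\Delta_p$ are positive by (3). Since $\sigma$ ranges over a compact set, this remains true on $\{g_*>1-2\beta\}$ for some $\beta\in(0,1/2)$.

Cover the remaining points by neighborhoods as above, chosen within $\{g_*<1-\beta\}$. Average the associated plans and $\rho^\mu$ using a continuous partition of unity. Since $\Delta_p$ is affine in the plan, the result has the required properties. ∎

In the giving game, the ordinary discriminator rule can serve as this plan. In unscaled payoffs it gives $2\Delta_p=(1-e_1)[(b-c)g+c\,\sigma(\text{help})]>0$.

**Steering norm.** Using the plan of Lemma 1, define the continuous positive functions

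$$\delta(g)=\min_{\sigma,p}\Delta_p,\qquad \epsilon(g)=\frac{\delta(g)\,g_*}{6n}\le1. \tag{8}$$

Good players are advised according to $\rho(g,\sigma)$. A bad player in role $i$ receives an independent draw from $\sigma_i$, which reveals nothing about her co-players. Her conduct is not assessed, and she is pardoned with probability $r$ per round. If $g_*=0$, everyone is pardoned and nobody becomes bad, so every stationary state has $g_*>0$.

*Without errors,* a good player becomes bad exactly when she disobeys. We set $r=\epsilon(g)$ and $h=0$.

*With errors,* we may assume $\eta\le1$, and we set $h=\eta\beta/n\le1/2$. By linear independence, for each role $i$ and advice $a$ there is a function $\phi_{i,a}$ of the signal with mean 0 under action $a$ and mean 1 under every other action. Choose $\theta\in(0,1]$ so that $\theta|\phi_{i,a}|\le1$ always, and set

$$\ell=\frac1{h\theta\epsilon(g)},\qquad \kappa=2^{-\ell-1},\qquad r=\frac{(1-h)\kappa}{h\ell}. \tag{9}$$

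Every good player is under review. The length of a review is drawn at its start from $\{\lfloor\ell\rfloor,\lceil\ell\rceil\}$, with mean $\ell$. Her image is preserved until the review ends. The observer then forms the product $W$ of the factors $1+\theta\phi_{i,a}(\text{signal})$ over the games of the review. She becomes bad with probability $\min\{1,\kappa W\}$, and otherwise starts a new review. In a stationary state, $0\le\kappa W\le1$.

Let $g_S$ be the probability that an $S$-player is good. Let $d_S$ be the probability that she is good and disobeys in a given round.

**Lemma 2.** *In every stationary state, $g_Z=1-h$, and every strategy satisfies*

$$d_S\le\epsilon(g)\,(1-h-g_S). \tag{10}$$

*Proof.* Without errors, the flows between images balance when $d_S=r(1-g_S)$. This gives both claims.

With errors, a fraction $g_S/\ell$ of $S$-players finishes a review in each round. If $D$ counts the disobedient acts in a review, then $d_S=(g_S/\ell)E[D]$. During a review, a player's signals affect neither her advice nor her actions. Conditional on the length of the review and all her roles, advice, and actions, the signals are therefore independent with laws $Q_i$. It follows that

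$$E[W]=E[(1+\theta)^D]\ge1+\theta E[D].$$

Balancing the flows gives

$$r(1-g_S)=\frac{g_S}{\ell}\,\kappa E[W]\ge\kappa\Big(\frac{g_S}{\ell}+\theta d_S\Big).$$

Multiplying by $h\ell/\kappa$ yields $(1-h)(1-g_S)\ge hg_S+d_S/\epsilon$, which is (10). For followers, $D=0$ and equality holds, so $g_Z=1-h$. ∎

**Existence of stationary states.** Fix frequencies with all $z_p>0$. On the set where $g_p\ge z_p/2$ for all $p$, review lengths are bounded, so finitely many records suffice. Consider the compact convex set of tuples consisting of $\sigma$ and a distribution of records and memories for each strategy, subject to $g_Z=1-h$ in every population. Each tuple determines a Markov chain for an individual of each strategy, and these chains depend continuously on the tuple.

Map a tuple to the set of all tuples consisting of invariant distributions of these chains and a profile $\sigma'$ for which $(1-g_i)\sigma'_i(a)$ is the probability that role $i$ is bad and plays $a$. The calculation in Lemma 2 shows that the constraint $g_Z=1-h$ is preserved. The correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a stationary state.

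The set of stationary payoffs also has a closed graph in $x$. Differential inclusions that are upper semicontinuous with nonempty compact convex values have local solutions[19]. Trajectories therefore exist, and the lower bound on $z_p$ below extends them to all times.

**Global convergence (Theorem 1).** Fix a stationary state. Put $s_i=1-h-g_i$ and $s=\sum_is_i$. Let $d_i$ be the probability that the player in role $i$ is good and disobeys, and put $d=\sum_id_i$. Averaging (10) over strategies gives

$$s_i\ge0,\qquad d\le\epsilon(g)\,s. \tag{11}$$

Let $G_i$ be the actual expected payoff in role $i$ of a good player who obeys. Let $B_i$ be that of a bad player who uses $\sigma_i$. Neither depends on the player's strategy or history, because her co-players' behavior depends on her only through her image.

A follower in role $i$ earns $(1-h)G_i+hB_i$. A bad player's action is independent of her co-players' actions, so bad players earn $B_i$ on average. A disobedient act gains at most 1. The mean payoff in role $i$ is thus at most $g_iG_i+d_i+(1-g_i)B_i$. Summing over roles, and writing $P_{Z,p}$ for the followers' payoff in population $p$, we obtain

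$$\sum_pn_p(P_{Z,p}-\bar P_p)\ge\sum_is_i(G_i-B_i)-d. \tag{12}$$

The games defining $G_i$ and $B_i$ differ from the ideal game only when a good co-player disobeys. This has probability at most $d/g_i$ given that role $i$ is good, and at most $d/(1-g_i)$ given that it is bad. Since $s_i\le1-g_i$,

$$s_i(G_i-B_i)\ge s_i\Delta_i-d/g_*-d .$$

If $g_i=1$, then $s_i=0$ and this bound is trivial. Because $s_i$ is constant within each population, equations (8), (11), and (12) give

$$\frac{d}{dt}\sum_pn_p\log z_p\;\ge\;\delta(g)\,s-\frac{3n\,d}{g_*}\;\ge\;\frac{\delta(g)}2\,s\;\ge\;0. \tag{13}$$

Thus $\prod_pz_p^{n_p}$ never falls below its initial value $\underline z>0$. Hence $z_p\ge\underline z$ and $g_p\ge\underline z/2$ at all times. On this compact set, $\delta(g)\ge\delta_0$ for some $\delta_0>0$. Integrating (13) gives

$$\int_0^\infty s\,dt\le\frac2{\delta_0}\log\frac1{\underline z}. \tag{14}$$

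If $g_*\ge1-\beta$, play follows $\mu$ unless someone is bad or disobeys, so $\|\mu_t-\mu\|\le\sum_i(1-g_i)+d$. Otherwise, $\|\mu_t-\mu\|\le1\le\sum_i(1-g_i)/\beta$. Since $\sum_i(1-g_i)=s+nh$ and $d\le s$, in both cases

$$\|\mu_t-\mu\|\le\frac{2s+nh}{\beta}.$$

Here $nh/\beta$ equals $\eta$ with errors and 0 without them. Together with (14), this proves (2). ∎

**Scope of the hypotheses.** First, by the minimax theorem, role $i$ has a mixed action that guarantees $m_i$. A rival that uses these actions earns at least $n_p^{-1}\sum_{i\in p}m_i$. Its frequency is bounded, so by (6) the long-run average of $\bar P_p$ cannot be smaller. This proves that the weak form of (3) is necessary.

Second, let $\sigma$ be a stronghold. Replace $\sigma_F$ by a Nash equilibrium of the game among $F$ with the other roles held fixed. By (5), this leaves the payoffs outside $F$ unchanged. By (4) with $J=F\cup\{k\}$, no role $k\notin F$ can gain by deviating, so the new profile is a Nash equilibrium. By (4) with $J=N$, it maximizes $\sum_i\lambda_iu_i$. It therefore cannot be strictly improved on for every population. This proves the sufficient condition stated after Theorem 1.

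**Strict strongholds (Theorem 2).** Normalize the weights so that $\sum_i\lambda_i=1$, and put $v_i=u_i(a)-u_i(a^*)$ for the profile $a$ played. By strictness, there is $\tau>0$ such that $\sum_{i\in J}\lambda_iv_i\le-\tau$ whenever $a\ne a^*$ and $a$ agrees with $a^*$ outside $J$.

Call the unconditional $a^*$-players residents. Let $y_i$ be the frequency of non-residents in the population of role $i$, and define

$$V=-\sum_i\lambda_i\log(1-y_i).$$

Let $J$ be the random set of roles filled by non-residents. Equation (6) gives

$$\dot V=\sum_i\lambda_i\big(E[v_i]-E[v_i\mid i\notin J]\big)=E\Big[\sum_{i\in J}\lambda_iv_i-\sum_{i\notin J}\lambda_i\frac{y_i}{1-y_i}v_i\Big].$$

The expression in the last brackets vanishes when $a=a^*$. Otherwise it is at most $-\tau/2$, provided that $y_i/(1-y_i)\le\tau/2$ for all $i$. Because the weights are positive, this proviso holds on a sufficiently small sublevel set of $V$. That set is therefore invariant, and on it $\dot V\le-(\tau/2)(1-\mu_t(a^*))$. The integral in Theorem 2 is thus at most $2V(0)/\tau$. ∎

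# Tables

**Table 1. What reputation can establish in familiar games.**

| Game | Populations | Strongholds | What can be established to any accuracy |
|---|---|---|---|
| Giving game, $b>c$ | One | None | All strictly individually rational outcomes |
| Prisoner's dilemma or linear public goods dilemma | Any | None | All strictly individually rational outcomes |
| Snowdrift game | One | None | All strictly individually rational outcomes |
| Snowdrift game | Two | (C, D) and (D, C) are strict | No outcome |
| Stag hunt | One | (C, C) is strict | At most (C, C), which is approached under Theorem 4(b) |

Writing $u_{XY}$ for the payoff of action X against Y, the snowdrift game has $u_{DC}>u_{CC}>u_{CD}>u_{DD}$ and $2u_{CC}>u_{CD}+u_{DC}$. With two populations, its strongholds are obtained by giving the defecting role a large weight. The stag hunt has $u_{CC}>u_{DC}>u_{DD}>u_{CD}$.

# Supporting Information

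## Text S1: Strongholds in generic games

We prove Theorem 3. Discard every payoff table in which, for some nonempty $M\subseteq N$, the vectors $(u_i(a))_{i\in M}$ at some $|M|+1$ distinct profiles are affinely dependent. These tables form a null set. In the remaining tables, in particular, no role has tied payoffs.

Let $\sigma$ be a stronghold, and let $M$ be the set of roles outside $F$ that randomize. Suppose that $M$ is nonempty, and fix $a_F$. By (4),

$$\sum_{i\in M}\lambda_i\gamma_i(a_M,a_F)\le0\quad\text{for all }a_M .$$

By (5), the left side has mean zero under $\sigma_M$. It therefore vanishes on the support of $\sigma_M$, which has at least $2^{|M|}\ge|M|+1$ points. All roles outside $M\cup F$ play pure actions, so this gives an excluded affine dependence.

Hence all roles outside $F$ play pure actions. By (5) and the absence of ties, each role in $F$ has only one action. Thus $\sigma$ is a pure profile $a^*$, and every role with a choice has positive weight.

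For fixed $a^*$, let $H$ be the set of tables in which $a^*$ is a stronghold with such weights. Starting from a table in $H$, add the same $t>0$ to every $u_i(a^*)$. Every inequality in (4) with $a_J\ne a_J^*$ becomes strict, because $J$ contains a role of positive weight. The inequalities stay strict when the zero weights are raised slightly, so $a^*$ becomes a strict stronghold.

Each line in this direction therefore contains at most one table of $H$ in which $a^*$ is not strict. These exceptional tables form a semialgebraic set, which is null by Fubini's theorem. Taking the union over $a^*$ proves the first claim. The second follows from Theorems 1 and 2. ∎

## Text S2: Finite and local norms

We prove Theorem 4. The dynamics are now

$$\dot x_S=x_S(P_S-\bar P_p)+\nu(q_S-x_S),$$

where $q$ is a probability distribution on the strategies of each population, $q_Z\ge\zeta$, and $\nu\le1$.

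**Plan.** For (a), start from the plan of Lemma 1. For (b), let $w=n^{-1}\sum_iu_i$, let $a^*$ maximize $w$, and start from the joint move $(N,a^*)$. This plan has

$$\Delta_p=g^{n-1}[w(a^*)-w(\sigma)]\ge0.$$

In either case, interpolate continuously between imitation for $g_*\le\zeta/8$ and the starting plan for $g_*\ge\zeta/4$. The resulting plan $\rho$ is uniformly continuous on the compact set of all $(g,\sigma)$, and $\Delta_p\ge0$ everywhere.

**Records.** Put $h=\nu\zeta/8$ and $\chi=\nu\zeta^2/80$. Use reviews of a fixed integer length $\ell\ge2n/(h\theta\chi)$, with $\kappa$ and $r$ as in (9). Bad players receive no advice, and bad followers use any fixed action.

Each record also contains a notebook of its owner's last $L$ games. An entry lists her role, her co-players' images, and the signals of those co-players who were bad. Since the bad receive no advice, the entries in a stationary state are independent. Their law is determined by $(g,\sigma)$ and the owner's population, whatever her strategy.

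In each game, the observer forms estimates $(\hat g,\hat\sigma)$ from the notebooks of the players in roles 1 and 2. It does so by taking empirical frequencies, inverting $Q_i$, and projecting onto the simplex, with a default value when there are no data. It then advises the good players according to $\rho(\hat g,\hat\sigma)$. This norm is finite and local, and stationary states exist by Brouwer's theorem.

A player's own signals do not enter her notebook, so the proof of Lemma 2 applies with $\epsilon=1/(h\theta\ell)$. It gives $g_Z=1-h$, $g_p\le1-h$, and $d\le\chi/2$.

For each role, one of the two notebooks includes that role as a co-player with probability at least $1/n$ per entry. Its occupant is bad with probability at least $h$. By the law of large numbers and uniform continuity, we can choose $L$, independently of the state, so that

$$E\max_K\|\rho_K(\hat g,\hat\sigma)-\rho_K(g,\sigma)\|\le\chi/2. \tag{S1}$$

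**Payoffs.** Represent each player's randomization by an independent seed, so that her response to any advice is defined. Given the participants' records, memories, and seeds, couple the actual advice maximally with ideal advice drawn from $\rho_K(g,\sigma)$. By (S1) and $d\le\chi/2$, with probability at least $1-\chi$ the two coincide and all good players obey.

Let $G_i^0$ and $B_i^0$ be the payoffs of good and bad players in the ideal game, so that $G_i^0-B_i^0=\Delta_i$. The mean payoff in role $i$ is then at most $g_iG_i^0+(1-g_i)B_i^0+\chi$.

Now place a follower in role $i$. Her notebook has the same law as any other in her population, so (S1) still applies. She is bad with probability $h$. Given that she is good, the probability that some good co-player would disobey the ideal advice is the same as for any good player in her role. If $g_*\ge\zeta/8$, it is at most $8\chi/\zeta$. Otherwise the ideal advice to her co-players does not depend on her image, and it is at most $\chi$.

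She thus earns at least $G_i^0-h-\chi/2-8\chi/\zeta$. Averaging over roles yields

$$P_{Z,p}-\bar P_p\ge(1-g_p)\Delta_p-h-\frac{10\chi}{\zeta}=(1-g_p)\Delta_p-\frac{\nu\zeta}4. \tag{S2}$$

**Dynamics.** Since $\Delta_p\ge0$, equation (S2) gives $\dot z_p\ge\nu(3\zeta/4-z_p)$. From any initial state, we therefore eventually have $z_p\ge\zeta/2$ and $g_p\ge\zeta/4$ for all $p$. From then on,

$$\frac{d}{dt}\log z_p\ge(1-g_p)\Delta_p-2\nu .$$

Because $\log z_p$ is now bounded, the upper limit of the time average of $(1-g_p)\Delta_p$ is at most $2\nu$.

In case (a), $\Delta_p\ge\delta_1$, where $\delta_1=\min_{g_*\ge\zeta/4}\delta(g)>0$. As in the proof of Theorem 1, $\|\mu_t-\mu\|\le\sum_i(1-g_i)/\beta+\chi$. The upper limit of its time average is therefore at most $2n\nu/(\beta\delta_1)+\nu$.

In case (b),

$$w(a^*)-\bar P_p\le(1-g^n)[w(a^*)-w(\sigma)]+\chi\le n(4/\zeta)^{n-1}(1-g)\Delta_p+\chi .$$

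The upper limit of the time average of this shortfall is at most $2n\nu(4/\zeta)^{n-1}+\nu$.

The constants $\beta$ and $\delta_1$ do not depend on $\nu$, so both bounds are below $\eta$ when $\nu$ is sufficiently small. ∎
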